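\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\overline{\mathbb{B}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lim}{\mathcal{L}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\crit}{crit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
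\newtheorem{assumption}{Assumption}

\title{Convergence of empirical subgradients\\ for nonsmooth optimal transport objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many transport losses are nonsmooth before any matching is computed: the Wasserstein-1 cost has a kink on the diagonal, and neural networks have kinks in their parameters. Le proved that empirical subdifferentials of a transport objective converge graphically when the cost and the models are continuously differentiable. We extend this theorem to every Lipschitz semialgebraic or definable cost, under a rank condition on the models, and we add the reverse inclusion. The two distributions may overlap, and neither plans nor potentials need be unique. The result follows from a limit theorem with no rank or density condition: cost gradients along empirical matchings average out to gradients of Kantorovich potentials. For the Wasserstein-1 loss of a ReLU generator of any architecture, the limits lie in a conservative field. An example shows that for general semialgebraic costs they need not.
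\end{abstract}

\section{Introduction}

A model is often trained by comparing the law of its output with another law through optimal transport \cite{villani,wgan}. Given distributions $\mu,\nu$, models $f,g$ and a unit cost $c$, the objective is
\begin{equation}\label{eq:T}
\T(\theta)=\inf_{\gamma\in\Pi(\mu,\nu)}\int C(\theta,x,y)\di\gamma(x,y),
\qquad C(\theta,x,y)=c\bigl(f(\theta,x),g(\theta,y)\bigr).
\end{equation}
This is the transport cost between the two output laws. An algorithm only sees subgradients of $\T^{n,m}$, the same objective built on $n$ samples of $\mu$ and $m$ samples of $\nu$. Le \cite[Theorem 2.1]{le} showed that if $C$ is continuously differentiable in $\theta$, with a moment condition, then almost surely, for every compact $\Theta$, every $\eps>0$ and all large $n,m$,
\begin{equation}\label{eq:outer}
\partial\T^{n,m}(\theta)\subset\partial\T(\theta+\eps\Bb)+\eps\Bb\qquad\text{for all }\theta\in\Theta .
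\end{equation}
That theorem leaves out the Wasserstein-1 distance and nonsmooth models. The same paper gives counterexamples involving both, and raises the question of describing the nonsmooth limit by conservative fields.

The difficulty is visible for $c(u,v)=\|u-v\|$. Where the output laws overlap, matched points can be very close, and the gradient of $c$ at a matched pair is a unit vector set by the fine geometry of the sample. The limiting plan lies on the diagonal there, where $\partial_uc$ is the whole unit ball. Stability of plans therefore says nothing about these vectors. We identify their local averages.

\paragraph{Contributions and organization of the paper.}
Section~\ref{sec:main} states the results. Theorem~\ref{th:main} contains Le's theorem and proves \eqref{eq:outer}, together with the reverse inclusion, for all definable Lipschitz costs under a rank condition. Theorem~\ref{th:field} drops the rank condition and places all limits in an explicit primal--dual field $D$. Theorem~\ref{th:cons} shows that $D$ is conservative for smooth unit costs and for Wasserstein-1 generative losses. Theorem~\ref{th:sliced} treats sliced costs. The main probabilistic argument is in Section~\ref{sec:move}, and the theorems are deduced in Section~\ref{sec:proofs}. Section~\ref{sec:failure} gives a piecewise affine example in which no conservative field contains the limits.

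\paragraph{Related works.}
The closest work is \cite{le}, from which we take the setting and the use of plan stability.

\emph{Limits of subdifferentials.} Laws of large numbers for subdifferentials of sample averages are proved in \cite{shapiro,dd,ruan}, and for nonregular definable losses by Tian and Royset \cite{tr}. They do not apply to $\T^{n,m}$, since the matching depends on the whole sample. Le \cite{le2} proves stability of set-valued integrals under weak convergence. Applied to plans, this bounds the limit by integrals of the subdifferential of $C$. Such a bound can be $[-1,1]$ at every parameter for a constant objective \cite[Section 5.1]{le}. Schechtman \cite{sch} shows that gradient limits of a definable family are conservative. In our setting each $\T^{n,m}$ is definable, but the complexity grows with the sample.

\emph{Differentiability of transport costs.} Differentiating through a Kantorovich potential goes back, in learning, to \cite{wgan}; see \cite{houdard} for its pitfalls. Our field $D$ is modeled on Pauwels' parametric optimality formula \cite{pauwels}, which keeps only the joint subgradients that satisfy an optimality condition in the inner variables. The entropy argument of Section~\ref{sec:move} borrows an idea from hydrodynamic limits \cite{gpv}: a law of small relative entropy becomes nearly stationary under a Markov dynamics.

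\paragraph{Notations and essential definitions.}
We write $\Bb$ for the closed unit ball, $\Pi(\mu,\nu)$ for the set of couplings, and $W_1$ for the Wasserstein-1 distance. The sequences $(x_i)$ and $(y_j)$ are independent and i.i.d.\ with laws $\mu$ on $\X$ and $\nu$ on $\Y$. Their empirical measures are $\mu_n,\nu_m$, and throughout
\[N=\min(n,m).\]
In Euclidean spaces, $G_\mu$ is a Borel set such that $\mu|_{G_\mu}$ is the absolutely continuous part of $\mu$. It may be empty.

\emph{Subdifferentials.} The symbol $\partial$ denotes the Clarke subdifferential or Jacobian \cite{clarke}. Elements of the joint subdifferential $\partial C(\theta,x,y)$ are written $(\zeta,\xi,\eta)$. For locally Lipschitz $F$, set
\[
\hat\partial F(\theta)=\Bigl\{v:\ v\cdot e\le\liminf_{t\downarrow0}\tfrac{F(\theta+te)-F(\theta)}{t}\ \text{ for all }e\Bigr\}.
\]
This is the Fr\'echet subdifferential, a closed convex subset of $\partial F(\theta)$. For compact convex $\Theta$, $\crit_\Theta F$ is the set of $\theta\in\Theta$ where $-\partial F(\theta)$ meets the normal cone of $\Theta$.

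\emph{Conservative fields.} A locally bounded map $H$ with closed graph and nonempty values is conservative for $F$ if, along each absolutely continuous curve, $\frac{d}{dt}F(\theta(t))=v\cdot\dot\theta(t)$ for almost all $t$ and all $v\in H(\theta(t))$. Then $H=\{\nabla F\}$ almost everywhere \cite[Theorem 1]{bp}.

\emph{Definability.} We fix an o-minimal structure on the real field \cite{vdd}. The reader may take ``definable'' to mean semialgebraic. Larger structures also contain the exponential.

\section{Main results}\label{sec:main}

\subsection{Convergence of subgradients for nonsmooth unit costs}

The parameter lies in $\R^p$ and the models take values in $\R^d$. The first assumption makes the objectives locally Lipschitz. The second implies the first.

\begin{assumption}\label{a1}
The spaces $\X,\Y$ are Polish and $C$ is continuous. For each ball $B\subset\R^p$ there are integrable Borel functions $b_\X:\X\to\R_+$ and $b_\Y:\Y\to\R_+$ such that $b_\X(x)+b_\Y(y)$ bounds both $|C(\cdot,x,y)|$ and the Lipschitz constant of $C(\cdot,x,y)$ on $B$.
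\end{assumption}

\begin{assumption}\label{a2}
We have $\X=\R^{d_1}$ and $\Y=\R^{d_2}$, and $\mu,\nu$ have a finite moment of some order larger than one. The maps $c,f,g$ are definable and $c$ is Lipschitz. For each ball $B\subset\R^p$ there is $L_B$ such that
\[
\|f(\theta,x)-f(\theta',x')\|\le L_B\bigl(\|x-x'\|+(1+\|x\|)\|\theta-\theta'\|\bigr)\qquad(\theta,\theta'\in B),
\]
and the same holds for $g$.
\end{assumption}

Assumption~\ref{a2} covers feedforward ReLU networks, Gaussian inputs, the $\ell_1$, $\ell_2$ and $\ell_\infty$ distances, and nonconvex costs such as truncated distances. If $\mu,\nu$ have compact support, locally Lipschitz definable $c,f,g$ suffice: multiplying them by $C^1$ semialgebraic cutoffs changes nothing on a given ball of parameters.

\begin{definition}
The model $f$ is \emph{tangential at $\theta$} if either $f$ does not depend on the parameter, or $\mu$ is absolutely continuous and, for $\mu$-almost every $x$, $f$ is $C^1$ near $(\theta,x)$ and
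\[\range\Jac_\theta f(\theta,x)\subset\range\Jac_xf(\theta,x).\]
The definition for $g$ uses $\nu$.
\end{definition}

The range condition holds whenever $\Jac_xf$ has rank $d$. A fixed target is tangential whatever its law.

\begin{theorem}[Convergence of empirical subgradients]\label{th:main}
Let $\Theta\subset\R^p$ be compact. Suppose that each $\theta\in\Theta$ satisfies one of the following conditions.
\begin{itemize}
\item[\rm(S)] Assumption~\ref{a1} holds and, for every optimal plan $\gamma$ at $\theta$ and $\gamma$-almost every $(x,y)$, $\nabla_\theta C$ exists and is continuous near $(\theta,x,y)$.
\item[\rm(T)] Assumption~\ref{a2} holds and $f,g$ are tangential at $\theta$.
\end{itemize}
Then almost surely, for every $\eps>0$, all large $N$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:both}
\partial\T^{n,m}(\theta)\subset\partial\T(\theta+\eps\Bb)+\eps\Bb,
\qquad
\partial\T(\theta)\subset\partial\T^{n,m}(\theta+\eps\Bb)+\eps\Bb .
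\end{equation}
If $\Theta$ is convex, also $\crit_\Theta\T^{n,m}\subset\crit_\Theta\T+\eps\Bb$ for large $N$.
\end{theorem}

The hypotheses of \cite[Theorem 2.1]{le} give (S) at every $\theta$, after restricting $\X,\Y$ to the open sets of full measure used there. The substantial new case is (T), where the optimal plans may be concentrated on the kinks of $c$. It rests on the following object.

\begin{definition}[Primal--dual field]
A \emph{marked plan at $\theta$} is a random vector $(X,Y,\zeta,\xi,\eta)$ such that the law of $(X,Y)$ is optimal in \eqref{eq:T} and $(\zeta,\xi,\eta)\in\partial C(\theta,X,Y)$ almost surely. An \emph{optimal pair} consists of Lipschitz functions with $\varphi(x)+\psi(y)\le C(\theta,x,y)$ everywhere and $\int\varphi\di\mu+\int\psi\di\nu=\T(\theta)$. We let $D(\theta)$ be the set of vectors $\E\zeta$, over the marked plans for which some optimal pair satisfies
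\begin{equation}\label{eq:balance}
\E[\xi\mid X]=\nabla\varphi(X)\ \text{ on }\{X\in G_\mu\},\qquad
\E[\eta\mid Y]=\nabla\psi(Y)\ \text{ on }\{Y\in G_\nu\}.
\end{equation}
\end{definition}

\begin{theorem}[Limit field]\label{th:field}
Under Assumption~\ref{a2}, $D$ is locally bounded, has closed graph and convex values, and contains $\partial\T$. Almost surely, for every compact $\Theta$, every $\eps>0$ and all large $N$,
\begin{equation}\label{eq:D}
\partial\T^{n,m}(\theta)\subset D(\theta+\eps\Bb)+\eps\Bb\qquad\text{for all }\theta\in\Theta .
\end{equation}
If $f,g$ are tangential at $\theta$, then $D(\theta)=\partial\T(\theta)$.
\end{theorem}

In angular coordinates, the rotation example of \cite[Section 5.1]{le} has the tangential model $x+\theta$. There \eqref{eq:balance} reduces the interval $[-1,1]$ to the correct value $\{0\}$. On the other hand, \cite[Section 5.2]{le} shows that \eqref{eq:outer} can fail for the Wasserstein-1 cost with a ReLU model. The next result confines such failures of convergence to a null set of parameters when the input has a density.

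\begin{theorem}[Conservative limit]\label{th:cons}
Under Assumption~\ref{a2}, suppose that either
\begin{itemize}
\item[\rm(i)] $c$ is $C^1$; or
\item[\rm(ii)] $c$ is $C^1$ on $\{u\ne v\}$, $\mu$ is absolutely continuous, and $g(\theta,y)=y$.
\end{itemize}
Then the field $D$ in \eqref{eq:D} is conservative for $\T$. In particular there is a deterministic set of full Lebesgue measure such that, almost surely, for each $\theta$ in this set, $\partial\T^{n,m}(\theta')\to\{\nabla\T(\theta)\}$ as $\theta'\to\theta$ and $N\to\infty$.
\end{theorem}

\subsection{Extension to sliced costs}

Let $c$ now be a cost on $\R\times\R$. Let $\rho$ be a law on the unit sphere of $\R^d$, with i.i.d.\ empirical measures $\rho_k$. Denote by $t(\theta,\sigma)$ and $t^{n,m}(\theta,\sigma)$ the population and empirical costs for the models $\sigma^\top f$ and $\sigma^\top g$. Set
\[
\ST(\theta)=\int t(\theta,\sigma)\di\rho(\sigma),\qquad \ST^{n,m,k}(\theta)=\int t^{n,m}(\theta,\sigma)\di\rho_k(\sigma).
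\]

\begin{theorem}[Sliced costs]\label{th:sliced}
Let Assumption~\ref{a2} hold and let $\Theta$ be compact. Suppose that, for each $\theta\in\Theta$ and $\rho$-almost every $\sigma$, the models $\sigma^\top f,\sigma^\top g$ are tangential at $\theta$. Then the conclusions of Theorem~\ref{th:main} hold for $\ST^{n,m,k}$ and $\ST$ as $\min(n,m,k)\to\infty$.
\end{theorem}

The three sample sizes grow independently, whereas the threshold for $k$ in \cite[Theorem 2.2]{le} depends on $n,m$.

\subsection{Consequences for transport-based learning}

\begin{corollary}[Generative networks]\label{cor:nets}
Let $f$ be a fully connected feedforward network with affine last layer, parameterized by all its weights and biases, and let $g(\theta,y)=y$. Let $\mu$ be absolutely continuous, and let $\mu,\nu$ have a moment of order larger than one.
\begin{enumerate}
\item For ReLU activations and $c(u,v)=\|u-v\|$, Theorem~\ref{th:cons} applies.
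\item For leaky ReLU activations and all widths, input included, at least $d$, Theorem~\ref{th:main} applies to every definable Lipschitz cost, on every compact set avoiding a fixed proper algebraic subset of $\R^p$.
\item For leaky ReLU activations, arbitrary widths and uniform $\rho$, the same is true of Theorem~\ref{th:sliced}.
\end{enumerate}
\end{corollary}

In fair learning, $f=g$ is a scalar score and $\mu,\nu$ are the laws of two groups. Under Assumption~\ref{a2}, condition (T) holds if the groups have densities and the score is $C^1$ with almost everywhere nonzero input gradient. Theorem~\ref{th:main} then covers the Wasserstein-1 penalty. This includes exactly fair parameters, where all the mass sits on the kink of $|u-v|$.

\section{Small displacements of the sample}\label{sec:move}

Assumption~\ref{a2} is in force in this section. We move all sample points slightly along a vector field and estimate the change of the optimal cost twice. A plan bounds it from above, and potentials bound it from below. Comparing the two bounds will give \eqref{eq:balance}.

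Fix a closed ball $B$ of parameters. Choose $L$ such that, for $\theta$ near $B$, elements of $\partial C(\theta,x,y)$ satisfy
\[\|\xi\|,\|\eta\|\le L,\qquad\|\zeta\|\le L(1+\|x\|+\|y\|).\]

\subsection{Preliminaries}

We use the following known facts.

\begin{itemize}
\item[(D1)] Sets built from definable data by first-order formulas are definable; this includes Clarke subdifferentials. Definable sets have Lebesgue-null boundary. A definable map is $C^1$ with locally constant rank outside a closed null set. The members of a definable family have boundedly many connected components and form a Vapnik--Chervonenkis (VC) class \cite{vdd}.

\item[(D2)] If $F$ is definable and locally Lipschitz and $z$ is an absolutely continuous curve, then $(F\circ z)'(t)=J\dot z(t)$ for almost all $t$ and all $J\in\partial F(z(t))$ \cite[Theorem 5.8]{ddkl}. Apply this on coordinate lines and use Fubini's theorem: for every $(\theta,y)$ and almost every $x$, all elements of $\partial C(\theta,x,y)$ have $\xi=\nabla_xC$. The analogous statements hold for $\eta$ and for $\partial f$.

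\item[(E1)] If a law $P$ on a Euclidean space has a moment of order larger than one, there is $\beta>0$ with $W_1(P_n,P)=O(n^{-\beta})$ almost surely. Indeed $\E W_1(P_n,P)=O(n^{-2\beta})$ for some $\beta>0$ by \cite[Theorem 1]{fg}. By convexity $W_1(P_n,P)$ is a reverse submartingale, so Doob's inequality at dyadic times and the Borel--Cantelli lemma apply.

\item[(E2)] A VC class has $L^1(Q)$ covering numbers at most $(K/\eps)^K$, uniformly over probability measures $Q$. A Borel-parameterized class of $[0,1]$-valued functions with uniform $L^1$ covering numbers $\mathcal N(\eps)$ satisfies
\[\mathbb P\Bigl(\sup_F\Bigl|\int F\di(P_n-P)\Bigr|>\eps\Bigr)\le8\,\mathcal N(\eps/8)\,e^{-n\eps^2/128};\]
see \cite[Chapter II]{pollard}.
\end{itemize}

For marginals with finite first moments, Kantorovich duality holds and the dual problem has a solution \cite[Theorem 5.10]{villani}. Taking $C$-transforms makes both potentials $L$-Lipschitz. Hence the optimal cost is $L$-Lipschitz in each marginal for $W_1$. Let $\K_\delta(\theta)$ be the convex set of pairs of $L$-Lipschitz functions with
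\[
\varphi(0)=0,\qquad \varphi(x)+\psi(y)\le C(\theta,x,y),\qquad\int\varphi\di\mu+\int\psi\di\nu\ge\T(\theta)-\delta .
\]
The $C$-transforms change an optimal pair only on null sets of $\mu$ and $\nu$. Also, two Lipschitz functions have the same gradient at almost every point where they agree. We may therefore use pairs of $\K_0(\theta)$ in \eqref{eq:balance}. The Arzel\`a--Ascoli theorem and dominated convergence give:

\begin{itemize}
\item[(K)] If $\theta_j\to\theta$ in $B$, $\delta_j\to0$ and $(\varphi_j,\psi_j)\in\K_{\delta_j}(\theta_j)$, then a subsequence converges locally uniformly to a pair of $\K_0(\theta)$, and the gradients converge weakly-$*$ in $L^\infty$.
\end{itemize}

The next lemma is a form of the classical tube estimate for tame sets \cite{yc}.

\begin{lemma}[Oscillation]\label{lem:osc}
Consider a uniformly bounded definable family of maps $\Gamma:\R^q\rightrightarrows\R^{q'}$ with nonempty values, each single-valued almost everywhere. For $\eps,R>0$ there is $K$ such that, for every member $\Gamma$ and every $h>0$,
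\[\operatorname{Leb}\{x\in[-R,R]^q:\ \diam\Gamma(x+h\Bb)>\eps\}\le Kh .\]
\end{lemma}

\begin{proof}
Cover the common range by finitely many disjoint boxes $V_i$ of diameter at most $\eps$. Let $U_i$ be the interior of $\{x:\Gamma(x)\subset V_i\}$. The complement $S_0$ of $\bigcup_iU_i$ is null by (D1). A ball that misses $S_0$ lies in a single $U_i$, by connectedness. So the set in the statement is contained in $S_q$, where $S_r=S_{r-1}+[-h,h]e_r$ and $(e_r)$ is the canonical basis. A line parallel to $e_r$ meets $S_{r-1}$ in at most $K_0$ components, uniformly in $\Gamma$, $h$ and the line. It therefore meets $S_r\setminus S_{r-1}$ in length at most $2K_0h$. Integrate over the lines meeting the cube and sum over $r$.
\end{proof}

For $E\subset\X\times\Y$, write $E_x\subset\Y$ and $E^y\subset\X$ for its sections.

\begin{lemma}[Couplings avoid thin sets]\label{lem:thin}
Let $\mathcal E$ be a Borel-parameterized VC class in $\X\times\Y$ whose sections $E_x$ also form a VC class. Almost surely, as $N\to\infty$,
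\[\gamma(E)\le N\sup_y\mu(E^y)+o(1)\quad\text{uniformly in }E\in\mathcal E,\ \gamma\in\Pi(\mu_n,\nu_m).\]
\end{lemma}

\begin{proof}
An atom $x$ of $\mu_n$ has mass at least $1/n$ and contributes at most $\min(\mu_n\{x\},\nu_m(E_x))$ to $\gamma(E)$. Moreover $\nu_m(E_x)$ is zero or at least $1/m$. Hence
\[
\gamma(E)\le\int\min\bigl(1,n\nu_m(E_x)\bigr)\di\mu_n(x)=\int\min\bigl(1,N\nu_m(E_x)\bigr)\di\mu_n(x).
\]
By (E2), $\sup_{E,x}|\nu_m(E_x)-\nu(E_x)|=O(m^{-2/5})$ almost surely. So we may replace $m$ by $m'=\min(m,N^3)$, with error $O(N^{-1/5})$. Put $F_E(x)=\min(1,N\nu_{m'}(E_x))$ and condition on $(y_j)$. Since
\[\|F_E-F_{E'}\|_{L^1(Q)}\le N\,(Q\otimes\nu_{m'})(E\triangle E'),\]
this class has covering numbers at most $(KN/\eps)^K$. The bound in (E2) is summable over all $n$, $N\le n$ and $m'\le n^3$. Thus almost surely $\int F_E\di\mu_n\le\int F_E\di\mu+o(1)$, uniformly. Finally $\int F_E\di\mu\le N\int\mu(E^y)\di\nu_{m'}(y)$.
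\end{proof}

\subsection{Two bounds on a difference quotient}

Fix \emph{test fields} $w:\X\to\X$ and $w':\Y\to\Y$, that is, continuous compactly supported maps of norm at most one. Set $\bar w=w\mathbf 1_{G_\mu}$, $\bar w'=w'\mathbf 1_{G_\nu}$ and
\[\Lambda(\varphi,\psi)=\int\bar w\cdot\nabla\varphi\di\mu+\int\bar w'\cdot\nabla\psi\di\nu .\]
We use the scales
\[s=\lceil\log N\rceil,\qquad h=\frac1{Ns},\qquad\ell=s^{-4}.\]
For a configuration $z=(x_1,\dots,x_n,y_1,\dots,y_m)$, let $\Phi_\theta(z)$ be the optimal cost between its two empirical measures. Define
\[
\Delta^{n,m}(\theta)=\frac{\Phi_\theta\bigl((x_i+h\bar w(x_i))_i,(y_j+h\bar w'(y_j))_j\bigr)-\Phi_\theta(z)}{h}.
\]
An \emph{empirical marked plan} is a marked plan for the marginals $\mu_n,\nu_m$.

\begin{proposition}[Primal bound]\label{prop:upper}
Almost surely, as $N\to\infty$, uniformly over $\theta\in B$ and empirical marked plans at $\theta$,
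\[\Delta^{n,m}(\theta)\le\E\bigl[\xi\cdot\bar w(X)+\eta\cdot\bar w'(Y)\bigr]+o(1).\]
The expectation is over the marked plan, with the sample fixed.
\end{proposition}

\begin{proof}
Fix $\eps>0$. For $\|b\|\le1$, consider
\begin{align*}
\Gamma_{\theta,y,b,h}(x)&=\Bigl\{\Bigl(\xi,\tfrac{C(\theta,x,y+hb)-C(\theta,x,y)}h\Bigr):(\zeta,\xi,\eta)\in\partial C(\theta,x,y)\Bigr\},\\
\Gamma'_{\theta,x}(y)&=\{\eta:(\zeta,\xi,\eta)\in\partial C(\theta,x,y)\}.
\end{align*}
By (D1) and (D2), Lemma~\ref{lem:osc} applies to both families. Given $(x,y)$, put $a=\bar w(x)$ and $b=\bar w'(y)$. Call the pair \emph{bad} if $a\ne0$ and $\diam\Gamma_{\theta,y,b,h}(x+h\Bb)>\eps$, or if $b\ne0$ and $\diam\Gamma'_{\theta,x}(y+h\Bb)>\eps$. For any other pair and any $(\zeta,\xi,\eta)\in\partial C(\theta,x,y)$,
\begin{equation}\label{eq:taylor}
\bigl|C(\theta,x+ha,y+hb)-C(\theta,x,y)-h(\xi\cdot a+\eta\cdot b)\bigr|\le3\eps h .
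\end{equation}
Indeed, Lebourg's mean value theorem controls the increments in $x$ alone and in $y$ alone, and the second coordinate of $\Gamma$ controls the mixed second difference. For a bad pair the left side is at most $4Lh$.

Let $U_M$ be the set where $\bar w\ne0$ and the density of $\mu|_{G_\mu}$ is at most $M$. The bad pairs of the first kind with $x\in U_M$ form a set $E$ with $\sup_y\mu(E^y)\le MKh$. As $(\theta,h)$ varies, these sets are preimages of a definable family under $(x,y)\mapsto(x,y,\bar w'(y))$, intersected with $U_M\times\Y$. So they and their sections form VC classes. Since $Nh\to0$, Lemma~\ref{lem:thin} gives them mass $o(1)$ under every empirical coupling. The other bad pairs of the first kind have mass at most $\mu_n(\{\bar w\ne0\}\setminus U_M)$. The almost sure limit of this quantity tends to $0$ as $M\to\infty$. Bad pairs of the second kind are handled in the same way, with $x$ and $y$ exchanged.

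The displaced law of $(X,Y)$ couples the displaced samples. Integrate \eqref{eq:taylor} and let $\eps\to0$ along a sequence.
\end{proof}

\begin{proposition}[Dual bound]\label{prop:lower}
Almost surely, whenever $\theta_j\to\theta$ in $B$ and $\min(n_j,m_j)\to\infty$,
\[\liminf_{j}\Delta^{n_j,m_j}(\theta_j)\ge\min_{\K_0(\theta)}\Lambda .\]
\end{proposition}

The idea is as follows. If the bound fails with probability at least a negative power of $N$, we start from the failure event and resample a few points within small cubes. This hardly changes the difference quotient. It also produces a law under which each point is nearly a fresh sample, and under such a law duality forces the bound to hold.

\begin{proof}
\emph{Step 1: reduction to polynomially many cases.}
Apply (E1) to the laws of $(x,\bar w(x))$ and $(y,\bar w'(y))$, with a common $\beta$. Choose a positive integer $\kappa$ with $\kappa\beta\ge2$. Replace $n,m$ by $\min(n,N^\kappa),\min(m,N^\kappa)$, and replace the parameter by the nearest point of a fixed $N^{-2}$-net of $B$. This leaves $N$ unchanged. Almost surely it changes both costs in $\Delta^{n,m}$ by $O(N^{-2})=o(h)$. For each $N$ there remain $O(N^{\kappa+2p})$ triples $(n,m,\theta)$.

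Put $\underline\Lambda=\inf_{\K_\ell(\theta)}\Lambda$ and fix $\eps>0$. By (K), it suffices to show that almost surely $\Delta^{n,m}(\theta)\ge\underline\Lambda-\eps$ for all these triples once $N$ is large. From now on, the terms $O(\cdot)$ and $o(1)$ are deterministic and uniform in the triple.

\medskip
\emph{Step 2: conditioning.}
We describe the construction on $\X$ and use the same one on $\Y$. Choose an integer $R$ such that $w$ is supported in $(-R,R)^{d_1}$. Let $\lambda$ be the restriction of $\mu$ to $G_\mu\cap[-R,R)^{d_1}$, and call a sample point \emph{mobile} if it lies in this set. Cut the cube into \emph{cells} of side $\ell$, and these into subcells $Q'$ of side $\ell^2$. Let $\mu_z$ be the first empirical measure of $z$ and $\lambda_z$ its mobile part. Set
\[
\disc(z)=W_1(\mu_z,\mu)+\sum_{Q'}|\lambda_z(Q')-\lambda(Q')|+(\text{the same terms on }\Y).
\]
By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely each subcell eventually contributes at most $N^{-1/3}$. The number of subcells is polynomial in $s$. With (E1), this gives $\disc(z)\le\ell^2$ for all large $N$, almost surely. It is therefore enough to prove that, for large $N$, the event
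\[A=\{\disc(z)\le\ell^2,\ \Delta^{n,m}(\theta)<\underline\Lambda-\eps\}\]
has probability at most $N^{-r}$, where $r=\kappa+2p+2$.

Index all $n+m$ points as $z_a$, with weights $\omega_a=1/n$ or $1/m$. Thus $\sum_a\omega_a=2$ and $\omega_a\le1/N$. Condition on which points are mobile, on the cell $Q_a$ of each mobile point, and on the positions of the others. The conditional law is a product $\pi=\bigotimes_a\pi_a$. Here $\pi_a=\lambda(\cdot\mid Q_a)$ for a mobile point of $\X$, similarly on $\Y$, and $\pi_a$ is a Dirac mass otherwise. We assume $\pi(A)>N^{-r}$ and derive a contradiction for large $N$, uniformly in the conditioning.

Let $w_a$ be the value of the relevant test field at the center of $Q_a$ if $a$ is mobile, and $0$ otherwise. The vector $\mathbf w=(w_a)$ is fixed by the conditioning. By uniform continuity,
\[\widetilde\Delta(z):=\frac{\Phi_\theta(z+h\mathbf w)-\Phi_\theta(z)}h=\Delta^{n,m}(\theta)+o(1).\]
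Let $\bar\lambda=\sum_a\omega_a\pi_a$, summed over the mobile points of $\X$. For mobile $a$, let $e_a$ be the total variation norm of the difference between $\pi_a$ and the uniform law on $Q_a$. The cell counts are fixed and $\pi(A)>0$, so
\begin{equation}\label{eq:tv}
\|\bar\lambda-\lambda\|_{\rm TV}\le\ell^2,\qquad\sum_{a\text{ mobile}}\omega_ae_a=o(1).
\end{equation}
For the second estimate, the sum over $\X$ is within $O(\ell^2)$ of the $L^1$ distance between the density of $\lambda$ and its cell averages. That distance tends to $0$ with $\ell$.

\medskip
\emph{Step 3: a nearly stationary law.}
Let $E_a$ denote integration in $z_a$ against $\pi_a$. Define probability densities with respect to $\pi$ by
\[F_0=\mathbf 1_A/\pi(A),\qquad F_{i+1}=\tfrac12\sum_a\omega_aE_aF_i .\]
One step picks an index $a$ with probability $\omega_a/2$ and resamples $z_a$. Write $\Ent F=\int F\log F\di\pi\ge0$, and let $\|\cdot\|_1$ be the norm of $L^1(\pi)$. Pinsker's inequality gives
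\[\Ent F-\Ent E_aF=\int F\log\frac{F}{E_aF}\di\pi\ge\tfrac12\|F-E_aF\|_1^2 .\]
By convexity of $\Ent$ and the Cauchy--Schwarz inequality,
\[\Ent F_i-\Ent F_{i+1}\ge\tfrac18\Bigl(\sum_a\omega_a\|F_i-E_aF_i\|_1\Bigr)^2 .\]
Since $\Ent F_0\le rs$, some $F=F_i$ with $i<s^2$ satisfies
\begin{equation}\label{eq:stat}
\sum_a\omega_a\|F-E_aF\|_1\le\sqrt{8r/s}=o(1).
\end{equation}
One resampling changes $\disc$ by $O(1/N)$. It changes $\widetilde\Delta$ by $O(\ell/(Nh))=O(s^{-3})$. Hence, for large $N$ and $F\pi$-almost every $z$,
\begin{equation}\label{eq:stillbad}
\disc(z)\le2\ell^2,\qquad\widetilde\Delta(z)\le\underline\Lambda-\eps+o(1).
\end{equation}

\medskip
\emph{Step 4: duality.}
Fix $\tau\in[0,h]$ and set $\Psi(z)=\Phi_\theta(z+\tau\mathbf w)$. All sums below run over mobile points, and $\nabla_a$ is the gradient in $z_a$. Let $z$ be compatible with the conditioning, with $\disc(z)\le2\ell^2$. We claim that, for $0<\delta<1/2$ and a constant $K$,
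\begin{equation}\label{eq:claim}
\sum_aw_a\cdot E_a\nabla_a\Psi(z)\ \ge\ \underline\Lambda-K\delta-\frac{o(1)}\delta-\frac1{\delta\ell}\sum_a(E_a\Psi-\Psi)(z).
\end{equation}

Take an $L$-Lipschitz dual solution $(\varphi,\psi)$ for the configuration $z+\tau\mathbf w$, feasible on all of $\X\times\Y$, with $\varphi(0)=0$. The marginals of this configuration are within $O(\ell^2)$ of $\mu,\nu$ in $W_1$. So $(\varphi,\psi)\in\K_\ell(\theta)$ for large $N$. Let $\varphi_a(u)$ be $\varphi(u+\tau w_a)$ or $\psi(u+\tau w_a)$, according to the sample that contains $a$. Write $z^{a,u}$ for $z$ with $z_a$ replaced by $u$, and define on $Q_a$
\[R_a(u)=\omega_a^{-1}\bigl(\Psi(z^{a,u})-\Psi(z)\bigr)-\varphi_a(u)+\varphi_a(z_a).\]
Weak duality gives $R_a\ge0$. Also $R_a$ is $2L$-Lipschitz and vanishes at $z_a$, so $R_a=O(\ell)$ on $Q_a$. By definition,
\begin{equation}\label{eq:split}
E_a\nabla_a\Psi(z)=\omega_a\int\nabla\varphi_a\di\pi_a+\omega_a\int\nabla R_a\di\pi_a .
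\end{equation}

Consider the first term. A translation by $\tau w_a$ changes $\pi_a$ by $O(e_a+h/\ell)$ in total variation. So \eqref{eq:tv} and the continuity of the test fields give
\begin{equation}\label{eq:first}
\sum_a\omega_a\,w_a\cdot\int\nabla\varphi_a\di\pi_a=\Lambda(\varphi,\psi)+o(1)\ge\underline\Lambda-o(1).
\end{equation}

For the second term, let $\chi=\min(1,\operatorname{dist}(\cdot,Q_a^c)/(\delta\ell))$. Integration by parts gives
\[\int_{Q_a}\nabla R_a\di u=\int_{Q_a}(1-\chi)\nabla R_a\di u-\int_{Q_a}R_a\nabla\chi\di u .\]
The set $\{\chi<1\}$ fills a fraction $O(\delta)$ of $Q_a$, and $\|\nabla\chi\|\le1/(\delta\ell)$. Use $R_a\ge0$, and pass from the uniform law to $\pi_a$. We obtain
\begin{equation}\label{eq:interp}
\Bigl\|\int\nabla R_a\di\pi_a\Bigr\|\le O(\delta)+O(e_a/\delta)+\frac1{\delta\ell}\int R_a\di\pi_a .
\end{equation}
Next, $\bar\lambda$ and $\lambda_z$ have equal mass, and their masses on subcells differ by at most $3\ell^2$ in total. Hence $\int\varphi\di(\bar\lambda-\lambda_z)=O(\ell^2)$, and similarly for $\psi$. Since $h\le\ell^2$ for large $N$,
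\begin{equation}\label{eq:defect}
\sum_a\omega_a\int R_a\di\pi_a=\sum_a(E_a\Psi-\Psi)(z)+O(\ell^2).
\end{equation}
Combining \eqref{eq:split}--\eqref{eq:defect} with \eqref{eq:tv} proves \eqref{eq:claim}. That inequality does not involve the potentials, so no measurable choice of them is needed.

\medskip
\emph{Step 5: conclusion.}
For bounded $H$ we have $\int(H-E_aH)F\di\pi=\int(H-E_aH)(F-E_aF)\di\pi$. Moreover $|\Psi-E_a\Psi|=O(\omega_a\ell)$ and $\|\nabla_a\Psi\|\le L\omega_a$. Thus \eqref{eq:stat} yields
\[
\sum_a\int(E_a\Psi-\Psi)F\di\pi=o(\ell),\qquad
\sum_a\int w_a\cdot(\nabla_a\Psi-E_a\nabla_a\Psi)F\di\pi=o(1).
\]
Integrating \eqref{eq:claim} against $F\pi$, we get, uniformly in $\tau$,
\[\int\sum_aw_a\cdot\nabla_a\Phi_\theta(z+\tau\mathbf w)\,F(z)\di\pi(z)\ge\underline\Lambda-K\delta-o(1)/\delta .\]
In the mobile coordinates, $\Phi_\theta$ is Lipschitz and $\pi$ is absolutely continuous. By the theorems of Rademacher and Fubini, the average of the left side over $\tau\in[0,h]$ equals $\int\widetilde\Delta F\di\pi$. If $K\delta<\eps/2$ and $N$ is large, this contradicts \eqref{eq:stillbad}.
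\end{proof}

\section{Subdifferentials of nonsmooth transport costs}\label{sec:proofs}

\subsection{Stability of plans and of subgradients}

The function $\T^{n,m}$ is a minimum of finitely many weighted sums of the functions $C(\cdot,x_i,y_j)$. By the rules for sums and finite minima \cite[2.3.3, 2.3.12]{clarke}, every $v\in\partial\T^{n,m}(\theta)$ can be written
\begin{equation}\label{eq:rep}
v=\E\zeta,\qquad(X,Y)\text{ optimal for }\mu_n,\nu_m,\qquad\zeta\in\partial_\theta C(\theta,X,Y),
\end{equation}
with finitely supported variables. Under Assumption~\ref{a2}, $\partial_\theta C$ is contained in the projection of $\partial C$ \cite[2.3.16]{clarke}. So \eqref{eq:rep} extends to an empirical marked plan.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{a1}, the following holds almost surely. Let $\theta_j\to\theta$. Let $(X_j,Y_j)$ be optimal at $\theta_j$, either for empirical marginals with $N\to\infty$ or for $\mu,\nu$. Let $V_j$ be random vectors with $\|V_j\|\le K(1+b_\X(X_j)+b_\Y(Y_j))$. Then a subsequence of $(X_j,Y_j,V_j)$ converges in law to some $(X,Y,V)$, where $(X,Y)$ is optimal at $\theta$ and $\E V_j\to\E V$. Moreover, the functions $\T^{n,m}$ are locally equi-Lipschitz and converge locally uniformly to $\T$.
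\end{lemma}

\begin{proof}
We use the envelopes of countably many balls. Almost surely $\mu_n\to\mu$ weakly, and $\int(b_\X-M)_+\di\mu_n\to\int(b_\X-M)_+\di\mu$ for all integers $M\ge0$. The same holds for $\nu_m$. This gives the Lipschitz bounds, tightness, and uniform integrability of $V_j$ and of $C(\theta_j,X_j,Y_j)$.

The support of an optimal plan is cyclically monotone. Since $C$ is continuous, so is the support of the limit plan, for $C(\theta,\cdot,\cdot)$. For a Borel cost with values in $[0,\infty)$, a cyclically monotone plan of finite cost is optimal \cite[Theorem 1]{bgms}. Apply this to $C+b_\X+b_\Y$. The optimal values then converge along every sequence $\theta_j\to\theta$, which gives local uniform convergence.
\end{proof}

On this event, let $\Lim(\theta)$ be the set of limits of sequences $v_j\in\partial\T^{n_j,m_j}(\theta_j)$ with $\theta_j\to\theta$ and $\min(n_j,m_j)\to\infty$. The next lemma is standard variational analysis. It uses only the last sentence of Lemma~\ref{lem:stab}.

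\begin{lemma}\label{lem:graph}
Let $\Theta$ be compact.
\begin{enumerate}
\item $\partial\T(\theta)$ lies in the closed convex hull of $\Lim(\theta)$.
\item If $\Lim\subset H$ on $\Theta$, then \eqref{eq:D} holds with $H$ in place of $D$.
\item Suppose that, for each $\theta\in\Theta$, $\Lim(\theta)$ lies in $\hat\partial\T(\theta)$ or in $-\hat\partial(-\T)(\theta)$. Then the conclusions of Theorem~\ref{th:main} hold.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\alpha>\sup_{v\in\Lim(\theta)}v\cdot e$. For large $N$, all subgradients of $\T^{n,m}$ on a fixed neighborhood of $\theta$ satisfy $v\cdot e\le\alpha$. By the mean value theorem, the difference quotients of $\T^{n,m}$ in direction $e$ are at most $\alpha$ near $\theta$. The same is then true for $\T$. So $v\cdot e\le\alpha$ on $\partial\T(\theta)$.

2. Otherwise there are violating pairs $(\theta_j,v_j)$ with $N\to\infty$. A subsequence converges to $(\theta,v)$ with $v\in H(\theta)$, a contradiction.

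3. Item 2 gives the first inclusion in \eqref{eq:both}. The same subsequence argument handles critical points, because the normal cone has closed graph. Now let $\theta\in\Theta$ and $v\in\partial\T(\theta)$. By item 1, $v$ is a Fr\'echet subgradient or supergradient. So, for one choice of sign, $\theta$ is a strict local minimizer of
\[\theta'\mapsto\pm(\T(\theta')-v\cdot\theta')+\tfrac\eps2\|\theta'-\theta\| .\]
For large $N$, the same function with $\T^{n,m}$ has a local minimizer $\theta'$ within $\eps/2$ of $\theta$. Thus $v\in\partial\T^{n,m}(\theta')+\frac\eps2\Bb$. Apply this to a finite $\eps/2$-net of the compact graph of $\partial\T$ over $\Theta$.
\end{proof}

\subsection{Envelope formula for tangential models}

By the chain rule \cite[2.6.6]{clarke}, each element of $\partial C(\theta,x,y)$ is a convex combination of linear forms
\begin{equation}\label{eq:chain}
(e,a,b)\mapsto c_1\cdot J(e,a)+c_2\cdot J'(e,b),
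\end{equation}
where $(c_1,c_2)\in\partial c(f(\theta,x),g(\theta,y))$, $J\in\partial f(\theta,x)$ and $J'\in\partial g(\theta,y)$.

\begin{proposition}\label{prop:tang}
Under {\rm(T)}, $D(\theta)\subset\hat\partial\T(\theta)$.
\end{proposition}

\begin{proof}
Let $v=\E\zeta\in D(\theta)$, with optimal pair $(\varphi,\psi)$, and fix $e\in\R^p$. If $f$ does not depend on the parameter, put $a(x)=0$. Otherwise let $a(x)$ be the solution of least norm of $\Jac_xf\,a=\Jac_\theta f\,e$. Define $b(y)$ from $g$ in the same way. By \eqref{eq:chain},
\[\zeta\cdot e=\xi\cdot a(X)+\eta\cdot b(Y),\]
and the two terms are $O(1+\|X\|)$ and $O(1+\|Y\|)$. So \eqref{eq:balance} gives
\begin{equation}\label{eq:dual}
v\cdot e=\int\nabla\varphi\cdot a\di\mu+\int\nabla\psi\cdot b\di\nu ,
\end{equation}
where a model without parameter contributes $0$. On the output space, define
\[
\hat\varphi(u)=\inf_y\,[c(u,g(\theta,y))-\psi(y)],\qquad\hat\psi(u')=\inf_u\,[c(u,u')-\hat\varphi(u)].
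\]
These functions are Lipschitz and feasible for $c$. They satisfy $\hat\varphi(f(\theta,\cdot))\ge\varphi$ and $\hat\psi(g(\theta,\cdot))\ge\psi$. By optimality, equality holds almost everywhere for $\mu$ and $\nu$. Therefore
\[\T(\theta+te)\ge\int\hat\varphi(f(\theta+te,x))\di\mu+\int\hat\psi(g(\theta+te,y))\di\nu,\]
with equality at $t=0$. For $\mu$-almost every $x$ we have $f(\theta+te,x)=f(\theta,x+ta(x))+o(t)$. Hence the first integrand has derivative $\nabla\varphi(x)\cdot a(x)$ at $t=0$, and similarly for the second. By dominated convergence and \eqref{eq:dual}, the right side has derivative $v\cdot e$.
\end{proof}

\subsection{Convergence of empirical subgradients}

\begin{proof}[Proof of Theorem~\ref{th:field}]
Take countably many pairs of test fields whose positive multiples are dense in
\[\mathcal H=L^2(\mu|_{G_\mu};\R^{d_1})\times L^2(\nu|_{G_\nu};\R^{d_2}).\]
For each, fix bounded continuous approximations of $\bar w$ in $L^1(\mu)$ and of $\bar w'$ in $L^1(\nu)$. We work on the almost sure event where the strong law holds for all the approximation errors, Lemma~\ref{lem:stab} holds, and Propositions~\ref{prop:upper} and~\ref{prop:lower} hold for these fields and all centered balls of integer radius.

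Let $v\in\Lim(\theta)$. Represent an approximating sequence by empirical marked plans. By Lemma~\ref{lem:stab} and the closed graph of $\partial C$, a subsequence converges in law to a marked plan at $\theta$ with $\E\zeta=v$. The marks $\xi_j,\eta_j$ are bounded, so the continuous approximations give
\begin{equation}\label{eq:pass}
\E[\xi_j\cdot\bar w(X_j)+\eta_j\cdot\bar w'(Y_j)]\longrightarrow\E[\xi\cdot\bar w(X)+\eta\cdot\bar w'(Y)].
\end{equation}
Put $\mathbf g=(\E[\xi\mid X=\cdot\,],\E[\eta\mid Y=\cdot\,])\in\mathcal H$ and $\mathcal G=\{(\nabla\varphi,\nabla\psi):(\varphi,\psi)\in\K_0(\theta)\}$. The two propositions yield
\[\langle\mathbf g,(w,w')\rangle_{\mathcal H}\ge\min_{\mathbf g'\in\mathcal G}\langle\mathbf g',(w,w')\rangle_{\mathcal H}\]
for the chosen fields. By density this holds for all $(w,w')\in\mathcal H$. The set $\mathcal G$ is convex, and weakly compact by (K). The Hahn--Banach theorem gives $\mathbf g\in\mathcal G$, which is \eqref{eq:balance}. Thus $\Lim\subset D$, and \eqref{eq:D} follows from Lemma~\ref{lem:graph}.

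The field $D$ is locally bounded by the bound on $\zeta$. Mixing marked plans and averaging their potentials shows that its values are convex. Its graph is closed, because Lemma~\ref{lem:stab}, \eqref{eq:pass} for the marginals $\mu,\nu$, and (K) allow passage to the limit in \eqref{eq:balance}. Item 1 of Lemma~\ref{lem:graph} now gives $\partial\T\subset D$. Proposition~\ref{prop:tang} gives equality under (T).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We check item 3 of Lemma~\ref{lem:graph}. Under (T), $\Lim(\theta)\subset D(\theta)\subset\hat\partial\T(\theta)$. Under (S), let $v\in\Lim(\theta)$ and apply Lemma~\ref{lem:stab} to \eqref{eq:rep}. By Skorokhod's representation theorem and (S), the limit satisfies $\zeta=\nabla_\theta C(\theta,X,Y)$. The function $\E\,C(\cdot,X,Y)$ lies above $\T$, equals it at $\theta$, and has gradient $v$ there. So $-v\in\hat\partial(-\T)(\theta)$.
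\end{proof}

\subsection{Conservativity of the limit}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Let $\theta(t)$ be an absolutely continuous curve in a ball $B$. Write $f_t=f(\theta(t),\cdot)$ and $e=\dot\theta(t)$.

\emph{Step 1.} We show that for almost every $t$ there is a Borel field $a$ on $\X$, zero in case (i), with the following property. For every $\gamma\in\Pi(\mu,\nu)$ and $\gamma$-almost every $(x,y)$,
\begin{equation}\label{eq:const}
\zeta\cdot e-\xi\cdot a(x)\ \text{ is constant on }\partial C(\theta(t),x,y).
\end{equation}
By (D2) and Fubini's theorem, for almost every $t$ and $\mu$-almost every $x$, the vector $J(e,0)$ has the same value $V_t(x)$ for all $J\in\partial f(\theta(t),x)$. The same holds for $g$. In case (i), \eqref{eq:const} follows from \eqref{eq:chain}.

In case (ii), let $Z_t=\{x:V_t(x)\notin\range\Jac f_t(x)\}$. Off $Z_t$, let $a(x)$ be the solution of least norm of $\Jac f_t\,a=V_t$. Then $J(e,-a(x))=0$ almost everywhere off $Z_t$, by (D2), and \eqref{eq:const} holds there. On $Z_t$, put $a=0$. Since $c$ is $C^1$ off the diagonal, it suffices to show that, for almost every $t$, $f_t$ maps $\mu$-almost all of $Z_t$ into a $\nu$-null set.

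Almost every $x_0\in Z_t$ has a neighborhood where $f_t$ is $C^1$ of constant rank. For such $x_0$, the mean value theorem and upper semicontinuity of $\partial f$ give
\[\frac{f_{t+\tau}(x)-f_t(x)}\tau\to V_t(x_0)\qquad\text{as }(\tau,x)\to(0,x_0).\]
Suppose that $f_{t+\tau}(x)=f_t(x')$ along a sequence $(\tau,x,x')\to(0,x_0,x_0)$ with $\tau\ne0$. Then $(f_t(x')-f_t(x))/\tau\to V_t(x_0)$. By the constant rank theorem, these vectors are rescaled chords of a $C^1$ manifold with tangent space $\range\Jac f_t(x_0)$ at $f_t(x_0)$. Their limit lies in that space, contrary to $x_0\in Z_t$. So there are a closed ball $U\ni x_0$ with rational center and radius, and an integer $q\ge1$, such that
\begin{equation}\label{eq:disj}
f_{t+\tau}(U)\cap f_t(U)=\emptyset\qquad\text{for }0<|\tau|<1/q .
\end{equation}
Fix $(U,q)$ and an interval of length less than $1/q$. The times in it that satisfy \eqref{eq:disj} give pairwise disjoint compact sets $f_t(U)$. Only countably many of these have positive $\nu$-measure. There are countably many pairs $(U,q)$, so Step 1 follows.

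\medskip
\emph{Step 2.} For $O$ in a countable base of the topology of $L^1_{\rm loc}(\X;\R^{d_1})$, let $I_O$ be the set of $t$ such that $\nabla\varphi\in O$ for some $(\varphi,\psi)\in\K_0(\theta(t))$. Only countably many points of a subset of $\R$ are isolated in it from the left or from the right. So all but countably many $t$ have the following property. For each $(\varphi,\psi)\in\K_0(\theta(t))$ and each sign, there are $\tau_j\to0$ of that sign and $(\varphi_j,\psi_j)\in\K_0(\theta(t+\tau_j))$ with $\nabla\varphi_j\to\nabla\varphi$ in $L^1_{\rm loc}$.

\medskip
\emph{Step 3.} Fix $t$ as in Steps 1 and 2, at which $\T\circ\theta$ is differentiable. Let $v=\E\zeta\in D(\theta(t))$, with pair $(\varphi,\psi)$, and take $\tau_j,\varphi_j,\psi_j$ from Step 2. Let $a_M$ be a Borel field with finitely many values. We choose it within $1/M$ of $a$ on $S_M=\{\|x\|\le M,\ \|a(x)\|\le M\}$ and zero elsewhere. In case (i) we take $a_M=0$. Put $X_j=X-\tau_ja_M(X)$. Feasibility and optimality of $(\varphi_j,\psi_j)$ give
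\begin{multline*}
\T(\theta(t+\tau_j))-\T(\theta(t))\\
\le\E\bigl[C(\theta(t+\tau_j),X_j,Y)-C(\theta(t),X,Y)\bigr]+\E\bigl[\varphi_j(X)-\varphi_j(X_j)\bigr].
\end{multline*}
For a fixed vector $b$, the functions $\int_0^1\nabla\varphi_j(\cdot-u\tau_jb)\di u$ are uniformly bounded and converge to $\nabla\varphi$ in $L^1_{\rm loc}$. By \eqref{eq:balance}, the last expectation is therefore $\tau_j\E[\xi\cdot a_M(X)]+o(\tau_j)$.

Let $\Omega_M$ be the oscillation of $(\zeta',\xi',\eta')\mapsto\zeta'\cdot e-\xi'\cdot a_M(X)$ on $\partial C(\theta(t),X,Y)$. By the mean value theorem, upper semicontinuity of $\partial C$ and Fatou's lemma, the first expectation is at most
\[\tau_j\E[\zeta\cdot e-\xi\cdot a_M(X)]+|\tau_j|\,\E\Omega_M+o(\tau_j).\]
Using both signs of $\tau_j$, we obtain $|(\T\circ\theta)'(t)-v\cdot e|\le\E\Omega_M$. By \eqref{eq:const}, $\Omega_M\le2L/M$ when $X\in S_M$. Otherwise $\Omega_M\le2L\|e\|(1+\|X\|+\|Y\|)$. Hence $\E\Omega_M\to0$, and $D$ is conservative. The last assertion of the theorem holds on the set where $D=\{\nabla\T\}$, because $\Lim\subset D$.
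\end{proof}

\subsection{Sliced costs and applications}

\begin{proof}[Proof of Theorem~\ref{th:sliced}]
Apply Lemma~\ref{lem:stab} and Theorem~\ref{th:field} with parameter $(\theta,\sigma)$, and call the field $\widetilde D$. Almost surely $\rho_k\to\rho$ weakly. So the functions $\ST^{n,m,k}$ are locally equi-Lipschitz and converge locally uniformly to $\ST$, and Lemma~\ref{lem:graph} applies to them.

Let $v$ be a limit of subgradients of $\ST^{n,m,k}$ at points $\theta_j\to\theta\in\Theta$. Fix $e$. The function
\[\chi_0(\sigma)=\max\{\tilde v\cdot(e,0):\tilde v\in\widetilde D(\theta,\sigma)\}\]
is bounded and upper semicontinuous on the sphere. Let $\chi>\chi_0$ be continuous. By compactness, for large $j$ and every $\sigma$, all $\tilde v\in\partial t^{n,m}(\theta_j,\sigma)$ satisfy $\tilde v\cdot(e,0)\le\chi(\sigma)$. The sum rule gives $v\cdot e\le\int\chi\di\rho$. Taking the infimum over $\chi$ gives $v\cdot e\le\int\chi_0\di\rho$.

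Letting $\sigma$ vary adds no $(\theta,x)$-components to the Clarke subdifferential of $\sigma^\top f$, since $(\sigma'-\sigma)^\top f$ has local Lipschitz constant $O(\|\sigma'-\sigma\|)$ in $(\theta,x)$. The same holds for $g$. So the proof of Proposition~\ref{prop:tang} applies in the direction $(e,0)$, for $\rho$-almost every $\sigma$. It gives
\[\chi_0(\sigma)\le\liminf_{\tau\downarrow0}\frac{t(\theta+\tau e,\sigma)-t(\theta,\sigma)}\tau .\]
Fatou's lemma yields $v\in\hat\partial\ST(\theta)$, and Lemma~\ref{lem:graph} concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nets}]
Assumption~\ref{a2} follows by induction on the layers, which proves item 1. For the other items, fix one of the finitely many activation patterns. Each preactivation is then affine in $x$. Its constant term is a nonzero polynomial in $\theta$, since it contains the bias of that unit. Outside the zero sets of these polynomials, no preactivation vanishes at almost any $x$, and so $f$ is polynomial near $(\theta,x)$.

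For a given pattern, $\Jac_xf$ is a product of weight matrices and invertible diagonal matrices. In item 2, its leading $d\times d$ minor is a nonzero polynomial in $\theta$, as rectangular identity weights show. Outside its zero set the rank is $d$. In item 3, the first entry is a nonzero polynomial for the same reason. Outside its zero set, $\sigma^\top\Jac_xf\ne0$ for almost every $\sigma$.
\end{proof}

\section{A failure case for degenerate models}\label{sec:failure}

Theorem~\ref{th:main} allows any definable Lipschitz cost, and Theorem~\ref{th:cons} allows models of any rank. The two cannot be combined. In the following example, spurious local minima accumulate at every point of an interval.

Let $\mu=\nu$ be uniform on $[0,1]$. Let $\varrho(t)=\operatorname{dist}(t,\mathbb Z)$ for $|t|\le4$, and $\varrho(t)=0$ otherwise. Take
\[f(\theta,x)=(x,x+\theta),\qquad g(\theta,y)=(y,y),\qquad c(u,v)=\min_{i=1,2}\varrho(u_i-v_i).\]
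Assumption~\ref{a2} holds. The diagonal coupling shows that $\T\equiv0$.

\begin{proposition}[No conservative limit]\label{prop:fail}
Almost surely, for every $v$ with $0<|v|<1/2$, each point of $[0,1]$ is a limit, along a subsequence of $n$, of local minimizers of $\theta\mapsto\T^{n,n}(\theta)+v\theta$. Consequently $\Lim(\theta)\supset[-\frac12,\frac12]$ for all $\theta\in[0,1]$, and \eqref{eq:D} fails with any conservative field in place of $D$.
\end{proposition}

\begin{proof}
For $\theta\in[-1,2]$ the problem lives on $\R/\mathbb Z$. Let $u$ range over the $1$-periodic $1$-Lipschitz functions with $u(0)=0$, and write $u_\theta=u(\cdot+\theta)$. The $C$-transform of $-u$ is $\min(u,u_\theta)$, so duality gives
\[\T^{n,n}(\theta)=\max_u\Bigl[\int\min(u,u_\theta)\di\mu_n-\int u\di\nu_n\Bigr].\]
Fix a rational $\theta_0\in[0,1]$ with denominator $q$, and an integer $M\ge1$. Put
\[H(y)=\tanh(M\sin2\pi qy),\qquad I=\int_0^1|H| .\]
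Note that $I\to1$ as $M\to\infty$. Let $\alpha_n(y)=\sqrt n(\mu_n[0,y]-y)$ and $\beta_n(y)=\sqrt n(\nu_n[0,y]-y)$. By Donsker's theorem and the full support of the Brownian bridge, $(\alpha_n,\beta_n)$ lies in a given uniform neighborhood of $(0,H)$ with probability bounded below for large $n$. This therefore happens infinitely often with positive probability, hence with probability one by the Hewitt--Savage law. So almost surely, for all $q,M$, there is a subsequence along which $(\alpha_n,\beta_n)\to(0,H)$ uniformly.

We have $\int_0^1(\min(u,u_\theta)-u)=-\frac12\|u_\theta-u\|_{L^1}$. Along the subsequence, integration by parts gives, uniformly in $\theta$,
\[\sqrt n\,\T^{n,n}(\theta)=\max_u\Bigl[\int_0^1u'H-\frac{\sqrt n}2\|u_\theta-u\|_{L^1}\Bigr]+o(1).\]
At $\theta_0$, choose $u'=\operatorname{sgn}H$. This $u$ is $1/q$-periodic, so $\sqrt n\,\T^{n,n}(\theta_0)\ge I-o(1)$. At $\theta=\theta_0+\delta$ with $|\delta|=2/\sqrt n$, every $u$ satisfies
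\[
\|u_\theta-u\|_{L^1}\ge\Bigl|\int_0^1u(y)\bigl(H(y-\delta)-H(y)\bigr)\di y\Bigr|=|\delta|\Bigl|\int_0^1u'H\Bigr|+O(\delta^2).
\]
Hence $\sqrt n\,\T^{n,n}(\theta_0\pm2/\sqrt n)\to0$.

Let $0<v<I/2$, and consider $\sqrt n\,(\T^{n,n}(\theta)+v(\theta-\theta_0))$. It is at least $I-o(1)$ at $\theta_0$. It equals $2v+o(1)$ at $\theta_0+2/\sqrt n$. It is at least $3v$ at $\theta_0+3/\sqrt n$. So it has a local minimizer between the two outer points, and there $-v\in\partial\T^{n,n}$. For $v<0$, use the points to the left of $\theta_0$. Since $M$ and $\theta_0$ are arbitrary, a diagonal argument gives the first two assertions. A field with closed graph that satisfies \eqref{eq:D} contains $\Lim$, while a conservative field is single-valued almost everywhere. This proves the last assertion.
\end{proof}

\section{Conclusion}

Empirical subgradients of a transport objective can be consistent without any smoothness of the unit cost. For definable Lipschitz costs, their limits obey the balance condition \eqref{eq:balance}. This condition identifies the Clarke subdifferential for tangential models. It gives a conservative field for Wasserstein-1 generative losses whose input has a density. Proposition~\ref{prop:fail} shows that some restriction on the cost or on the models is necessary. We have not obtained rates of convergence. We also leave open the conservativity of $D$ for the Wasserstein-1 cost when both models depend on the parameter and are not tangential.

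\end{document}
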